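# Where Do Faster Bilevel Algorithms Go? Diffusion Limits on the Set of Optimal Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The bilevel optimizers MRBO and VRBO of Yang, Ji and Liang find an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-1.5})$ samples. When hyperparameters outnumber model parameters, the optimal hyperparameters can form a continuum, and this guarantee does not say which one is returned. We answer the question for flat solution sets, which arise for example when the inner loss is affine in the hyperparameters. Under the scalings that give the $\epsilon^{-1.5}$ complexity, both algorithms converge to explicit diffusions on the solution set. Their randomness is created by the variance-reduction correction itself. As a consequence, MRBO converges with probability zero to any solution at which the inner curvature varies along the solution set. The drift depends on the Neumann depth, and for well-specified affine problems it ascends a concave criterion that tends to D-optimality. Finally, the two hypergradient estimators used by these algorithms, which have the same mean and cost, can make VRBO move on time scales that differ by a factor of $\epsilon^{-0.5}$.

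## 1 Introduction

Hyperparameter optimization is commonly written as the bilevel problem
$$\min_{x\in\mathbb R^p}\Phi(x):=f(y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y).\tag{1}$$
Here $f(y)=\mathbb E F(y;\xi)$ is a validation loss, and $g(x,y)=\mathbb E G(x,y;\zeta)$ is a training loss that is strongly convex in $y$. Yang, Ji and Liang [1] introduced the single-loop method MRBO and the double-loop method VRBO. Both apply recursive variance reduction to a truncated Neumann hypergradient, and both reach $\|\nabla\Phi(x)\|^2\le\epsilon$ with $\widetilde O(\epsilon^{-1.5})$ samples.

In applications such as data reweighting, $p$ is often larger than $n$. If some hyperparameter produces the best model $\bar y$, then so does every solution of the $n$ equations $\nabla_yg(x,\bar y)=0$. A stationarity bound cannot distinguish these solutions, although the learned weights may be the object of interest. This leads to the first question.

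- Once MRBO or VRBO has reached the optimal hyperparameters, does it settle? If not, what law governs its motion?

The two methods also involve choices that their complexity bounds hardly register: the depth of the Neumann series, the number of loops, and the position of the minibatch average. MRBO averages each factor of the hypergradient before multiplying, whereas VRBO averages the products. This leads to the second question.

- Do these choices affect which hyperparameter is returned?

### 1.1 Main Contributions

We first show that MRBO, with its $k^{-1/3}$ schedule and a fixed batch size, converges in logarithmic time to an explicit diffusion on the solution set (Theorem 1). This holds in a setting where, at every solution, the sampled hypergradient has no component along the solution set. We deduce a nonconvergence result that holds from any initialization (Corollary 1).

We then prove a diffusion limit for VRBO over its $\Theta(\epsilon^{-1})$ iterations (Theorem 2). In both theorems, the loop structure and the inner gradient noise enter the diffusion matrix but not the drift. When the Jacobian $\nabla_x\nabla_yG$ is sampled, the position of the minibatch average changes the time scale itself (Theorem 3).

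Finally, we identify the drift when the validation loss is well specified (Proposition 3). For affine problems it is the gradient of a truncated log-determinant of the inner Hessian, and VRBO can be tuned to maximize this function with $O(\epsilon^{-1.5})$ samples (Corollary 2). For nonaffine problems, the drift can be any smooth vector field.

**Table 1.** Motion along the solution set while $\|\nabla\Phi\|^2=O(\epsilon)$. The estimators are defined in Section 2.

| Algorithm | Estimator | Jacobian | Outer iterations | Behavior |
|---|---|---|---|---|
| MRBO | product | exact | $\Theta(\epsilon^{-1.5})$ | diffusion |
| VRBO | averaged | exact | $\Theta(\epsilon^{-1})$ | diffusion |
| VRBO | product | exact or sampled | $\Theta(\epsilon^{-1})$ | diffusion |
| VRBO | averaged | sampled | $O(\epsilon^{-0.5})$ | leaves compact sets |

### 1.2 Related Works

**Bilevel complexity:** MRBO builds on STORM [2], and VRBO on SARAH and SPIDER [3, 4]. SUSTAIN [5] attains the same complexity. Later work studies condition numbers [6, 7] and the distribution of the Neumann estimator [8]. These results concern stationarity or estimation error, and do not locate the iterates within a solution set.

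**Implicit bias in bilevel optimization:** The closest bilevel work is that of Vicol et al. [9]. They show that warm starts and Neumann truncation affect the solution reached by deterministic methods, and prove minimum-norm results for quadratic problems. We study the subsequent motion caused by sampling, which is absent from deterministic methods.

**Motion along minimizers:** Blanc et al. [10] found that label-noise SGD decreases the trace of the Hessian. Li, Wang and Arora [11], using Katzenberger's theorem [12], derived the limiting dynamics. Their limit is deterministic when the noise is normal to the minimizers, and it has a log-determinant drift when the noise is isotropic. There are extensions to heavy-ball momentum [13] and Adam [14]. We borrow from this line the idea that transverse fluctuations induce a drift. For the recursive estimators studied here, normal noise also induces a diffusion. This contrasts with separable classification, where variance reduction restores the full-batch implicit bias [15]. Our averaging arguments use the classical perturbed test function method [16].

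## 2 The Two Algorithms

Write $z=(x,y)$. Given independent batches of size $S$, define
$$\widehat P(z)=\eta\sum_{j=0}^Q\prod_{i=Q-j+1}^Q\big(I-\eta\nabla_y^2G(z;\mathcal B_i)\big),\qquad \widehat\nabla\Phi(z)=-\nabla_x\nabla_yG(z;\mathcal B_G)\widehat P(z)\nabla F(y;\mathcal B_F).$$
We call this the **product estimator** of size $S$. The **averaged estimator** of size $S$ is the mean of $S$ independent product estimators of size one. In [1], MRBO uses the former and VRBO the latter. Outer samples are independent of inner samples.

Let $\widehat h(z)=(\widehat\nabla\Phi(z),\nabla_yG(z;\mathcal B))$ with $|\mathcal B|=S$, and let $h=\mathbb E\widehat h$. Both algorithms have the form
$$z_{k+1}=z_k-\Lambda_kw_k,\qquad w_{k+1}=\widehat h_{k+1}(z_{k+1})+(I-\mathsf a_{k+1})\big(w_k-\widehat h_{k+1}(z_k)\big).\tag{2}$$
Here $\Lambda_k=\operatorname{diag}(\gamma_kI_p,\lambda_kI_n)$ and $\mathsf a_k=\operatorname{diag}(a_kI_p,a_k'I_n)$, and each $\widehat h_k$ uses fresh samples. The estimation error is $e_k=w_k-h(z_k)$.

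### 2.1 MRBO

MRBO uses batch size $S$ and the parameters
$$s_k=c_0(k_0+k)^{-1/3},\qquad \Lambda_k=s_k\Lambda,\qquad \Lambda=\operatorname{diag}(\gamma I,\lambda I),\qquad (a_{k+1},a'_{k+1})=(c_1,c_2)s_k^2.$$

### 2.2 VRBO

We count each inner update as a step of (2). One outer iteration consists of a step with $(\gamma_k,\lambda_k)=(\gamma,0)$, followed by $m+1$ steps with $(\gamma_k,\lambda_k)=(0,\beta)$. An epoch consists of $N$ outer iterations. It begins with a **reset**, at which $\mathsf a_k=I$ and the batch size is $S_1$. At all other steps, $\mathsf a_k=0$ and the batch size is $S$.

## 3 Main Results

### 3.1 Technical Assumptions and Definitions

The algorithms commute with translations and with rotations of $x$. We therefore describe a flat solution set in coordinates $x=(\theta,x')\in\mathbb R^d\times\mathbb R^n$, where $d=p-n$. We write $r=(x',y)$ and $z=(\theta,r)$. Superscripts $\parallel$ and $\perp$ denote the $\theta$- and $r$-components of a vector. The restrictions of $\Lambda_k$, $\Lambda$ and $\mathsf a_k$ to the $r$-coordinates keep the same names.

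**Assumption 1.** The point $y=0$ minimizes $f$, and $A=\nabla^2f(0)\succ0$. There is an open set $\Theta\subset\mathbb R^d$ such that, at every point of $\mathcal M=\{(\theta,0):\theta\in\Theta\}$,
$$\nabla_yg=0,\qquad B:=\nabla_{x'}\nabla_yg\ \text{is invertible},\qquad H:=\nabla_y^2g\ \text{satisfies}\ 0\prec\eta H\prec I.$$

The solution set is flat whenever $g$ is affine in $x$, as with weighted penalties or weighted data. It is also flat for a learned prior $\frac12(y-x')^\top W(\theta)(y-x')$ with $W\succ0$, if the unregularized training loss and $f$ have the same minimizer.

**Assumption 2.** Near $\mathcal M$, the sample functions are $C^5$. Their derivatives of orders one to five are bounded on compact sets, uniformly over the samples.

At $(\theta,0)$, put
$$P=\eta\sum_{j=0}^Q(I-\eta H)^j,\qquad L=\begin{pmatrix}0&-BPA\\B^\top&H\end{pmatrix},\qquad U_j=(I-L\Lambda_{j-1})\cdots(I-L\Lambda_0).$$
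The matrix $L=\partial_rh^\perp$ is invertible. The next assumption says that $\mathcal M$ attracts the noiseless algorithm.

**Assumption 3.** For every $\theta\in\Theta$, the eigenvalues of $L\Lambda$ have positive real parts (MRBO), or $U_{m+2}$ has spectral radius less than one (VRBO).

By Lemma 4, this holds on compact sets for small stepsizes if $Q$ is large, and for every $Q$ if $A$ commutes with $H$.

We call the Jacobian **exact** if $\nabla_x\nabla_yG$ does not depend on $\zeta$, as when $x$ enters only through a regularizer. We consider three cases:

- **(M)** MRBO with the product estimator and an exact Jacobian.
- **(V1)** VRBO with the averaged estimator and an exact Jacobian.
- **(V2)** VRBO with the product estimator and any Jacobian.

**Scalings.** We use the scalings of Corollaries 1 and 2 of [1], and keep $Q$ and all other parameters fixed. They determine a small parameter $\delta$, a step scale $s$, a clock $t_k$ and a temperature $\vartheta$.

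For MRBO, let $k_0\to\infty$ with $S$ fixed, and set
$$\delta=s=s_0,\qquad t_k=\frac{\gamma c_1}{2S}\sum_{j<k}s_j^3,\qquad \vartheta=\frac1{c_1S}.$$
For VRBO, let $N\to\infty$ with $S_1\asymp N^2$ and $N/S\to\vartheta\in(0,\infty)$, and set
$$\delta=1/N,\qquad s=1,\qquad t_k=\frac{\gamma k}{(m+2)S_1}.$$
In both cases $\delta^2$ plays the role of $\epsilon$.

We start from deterministic points with $\theta_0\to\theta_*\in\Theta$ and $|r_0|\le C_0\delta$. For MRBO we also prescribe $w_0$, with $|e_0|\le C_0\delta$ and $|e_0^\parallel|\le C_0\delta^{3/2}$. The proof of Corollary 1 shows that a run which stays near $\mathcal M$ enters this range by itself.

**Coefficients.** At $(\theta,0)$, let $\Sigma_f=\operatorname{Cov}(\nabla F)$ and $\Sigma_g=\operatorname{Cov}(\nabla_yG)$. Let $\Gamma=\mathbb E[\widehat P\Sigma_f\widehat P^\top]$, where $\widehat P$ has batch size $S$ in (M) and batch size one in (V1). In (V2), let $\Gamma=P\Sigma_fP$. With $\partial_i=\partial/\partial\theta_i$, put
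$$R_i=\begin{pmatrix}\partial_iB^\top&\partial_iH\end{pmatrix},\qquad J_i=\partial_i\nabla_yG(\theta,0;\zeta),\qquad \bar\Gamma=\operatorname{diag}(B\Gamma B^\top,\Sigma_g).$$
The vectors $J_i$ have mean zero, and vanish when the Jacobian is exact. For a symmetric $2n\times2n$ matrix $Y$ with lower right block $Y_{yy}$, define
$$b_i=\operatorname{tr}\big[P^{-1}A^{-1}(\partial_iH-HB^{-1}\partial_iB)\Gamma\big],\tag{3}$$
$$\mathcal C[Y]_{ij}=\operatorname{tr}(R_i^\top\Gamma R_jY)+\mathbb E\big[J_i^\top PAY_{yy}APJ_j\big].\tag{4}$$
Our limits have the form
$$d\theta(t)=b(\theta(t))\,dt+D(\theta(t))^{1/2}\,d\mathcal W_t,\qquad D=2\gamma\vartheta\,\mathcal C[Y],\qquad\theta(0)=\theta_*,\tag{5}$$
where $\mathcal W$ is a standard Brownian motion and $Y(\theta)$ depends on the algorithm.

**Definition 1.** Let $\theta^\delta(\cdot)$ linearly interpolate the points $(t_k,\theta_k)$. The iterates *converge locally* to (5) if $\mathbb E\varphi(\theta^\delta)\to\mathbb E\varphi(\theta)$ for every $T$ and every bounded continuous $\varphi$ on $C([0,T],\mathbb R^d)$ that vanishes on paths leaving some compact subset of $\Theta$. We set $\varphi(\theta)=0$ if the diffusion leaves $\Theta$ by time $T$.

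If the diffusion never leaves $\Theta$, this is ordinary convergence in law.

### 3.2 Limit Analysis of MRBO Algorithm

There are two difficulties. (a) The error $e_k$ persists much longer than the iterates take to relax, so it cannot be treated as white noise. (b) Its tangential part is too small to appear in the usual variance bounds, but the long memory amplifies it. The next two propositions address these points, and hold in all three cases.

Fix $T$ and a compact set $\mathcal K\subset\Theta$ with $\theta_*$ in its interior. Let $K\asymp1/(s\delta^2)$ be the first index with $t_K\ge T$. Put $\chi_k=|r_k|+|w_k|$, and let $\tau$ be the first $k$ with $\theta_k\notin\mathcal K$ or $\chi_k>\delta^{3/4}$.

We write $X_k=O_*(u_k)$ if $\|X_k1_{k\le\tau}\|_{L^q}\le C_qu_k$ for every finite $q$, uniformly in $k\le K$ and small $\delta$. For a term that involves the step from $k$ to $k+1$, the indicator is $1_{k<\tau}$. Finally, put
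$$\omega_k=\sqrt\delta+e^{-c_*s\,j(k)},$$
where $j(k)$ counts the steps since the last reset ($j(k)=k$ for MRBO) and $c_*>0$ is a small constant.

**Proposition 1.** Under Assumptions 1–3,
$$r_k,\ e_k=O_*(\delta),\qquad w_k=O_*(\delta\omega_k),\qquad e_k^\parallel,\ w_k^\parallel=O_*(\delta^{3/2}).$$
Moreover, $\mathbb P(\tau\le K,\ \theta_\tau\in\mathcal K)\to0$.

Define the quadratic map $\mathcal Q_\theta(r)_i=(R_ir)^\top PAy$. Let $\Xi_{k+1}=\partial_r\widehat h_{k+1}^\parallel(\theta_k,0)$, except that $\Xi_{k+1}=0$ if $k+1$ is a reset.

**Proposition 2.** Under Assumptions 1–3, there are deterministic weights $0\le\Omega_k\le C/\delta$, satisfying $\Omega_k=\gamma_k+(1-a_{k+1})\Omega_{k+1}$, such that
$$\theta_l=\theta_0+\sum_{k<l}\gamma_k\mathcal Q_{\theta_k}\big(L(\theta_k)^{-1}e_k^\perp\big)+M_l+o(1),\qquad M_l=\sum_{k<l\wedge\tau}\Omega_{k+1}\Xi_{k+1}\Lambda_kw_k^\perp.$$
The error tends to zero in probability, uniformly over $l\le K\wedge\tau$. The process $M$ is a martingale, and $\sum_{k<K}\mathbb E|M_{k+1}-M_k|^4\to0$.

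The martingale comes from the correction $\widehat h_{k+1}(z_{k+1})-\widehat h_{k+1}(z_k)$. Each transverse step leaves a small tangential error in the estimator, and $\Omega_{k+1}$ measures the total displacement that this error causes.

**Theorem 1.** Suppose Assumptions 1–3 hold in case (M). Then the iterates converge locally to (5), with
$$Y=\int_0^\infty\Lambda e^{-tL\Lambda}\operatorname{diag}\big(B\Gamma B^\top,(c_2/c_1)^2\Sigma_g\big)e^{-t\Lambda L^\top}\Lambda\,dt.$$

The clock grows like $\log k$. Hence the displacement between iterations $k$ and $2k$ does not shrink, even though the stepsize and the estimation error tend to zero.

**Corollary 1.** Suppose Assumptions 1–3 hold in case (M), and $\Sigma_f\succ0$. Run MRBO from any initial state, with any $k_0>0$. Almost surely, $z_k$ does not converge to a point of $\mathcal M$ at which some $R_i\ne0$. In particular, if $g$ is affine in $x$ and $H$ is not constant, then $z_k$ converges to a point of $\mathcal M$ with probability zero.

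### 3.3 Limit Analysis of VRBO Algorithm

In VRBO, the transverse motion is concentrated in a short transient after each reset. These transients generate the diffusion.

**Theorem 2.** Suppose Assumptions 1–3 hold in case (V1) or (V2). Then the iterates converge locally to (5), with
$$Y=\sum_{j\ge0}\Lambda_jU_j\bar\Gamma U_j^\top\Lambda_j.$$

Reaching clock time $T$ costs order $TS_1(S+S_1/N)$ samples. For a given temperature, the minimum over $N$ is of order $TS_1^{3/2}\vartheta^{-1/2}$. Thus, at a fixed $S_1\asymp1/\epsilon$, halving the noise amplitude in (5) through the batch sizes doubles the cost.

One unit of clock time contains order $N$ epochs. In the remaining case, a bounded number of epochs suffices for VRBO to move a constant distance.

**Theorem 3.** Suppose Assumptions 1–3 hold and $\Sigma_f\succ0$. Run VRBO with the averaged estimator. Suppose that at every $\theta\in\mathcal K$, some $J_i$ is nonzero with positive probability. Then there is $C$ such that, for every $E\ge1$,
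$$\limsup_{N\to\infty}\mathbb P(\theta_k\in\mathcal K\text{ throughout the first }E\text{ epochs})\le C/\sqrt E.$$

### 3.4 The Role of the Neumann Depth

Suppose now that
$$\Sigma_f=\sigma^2A\ \text{ with }\sigma>0,\qquad\Gamma=P\Sigma_fP.\tag{6}$$
The first condition is the information identity for a well-specified validation loss. The second holds in (V2), and in every case when the inner Hessian is not random.

**Proposition 3.** Under Assumption 1 and (6), the following hold.

(a) If $g$ is affine in $x$, then $b=\sigma^2\nabla\Psi_Q$, where
$$\Psi_Q(\theta)=-\sum_{j=1}^{Q+1}\frac1j\operatorname{tr}\big[(I-\eta H(\theta))^j\big].$$
This function is concave on convex subsets of $\Theta$. It equals $\eta\operatorname{tr}H-n$ for $Q=0$, and tends to $\log\det(\eta H)$ as $Q\to\infty$.

(b) For every finite $Q$, every bounded open $\Theta$ and every smooth vector field $v$ on $\mathbb R^d$, some problem has $b=v$ on $\Theta$. It has a deterministic inner loss, and satisfies (6) and, for small stepsizes, Assumptions 1–3.

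Maximizing $\log\det H$ is the D-optimality criterion of experimental design [17]. Part (a) says that a deep Neumann series pushes the weights toward a D-optimal choice among those with the best validation loss.

**Corollary 2.** Suppose Assumptions 1–3 and (6) hold in case (V2), $g$ is affine in $x$, and $\Theta$ is convex. Suppose $\{\theta\in\Theta:\Psi_Q(\theta)\ge\Psi_Q(\theta_*)\}$ is compact, and start VRBO at $(\theta_*,0)$. Fix $\kappa>0$. For all small $\epsilon$, the parameters can be chosen so that VRBO uses $O(\epsilon^{-1.5})$ samples and, with probability at least $1-\kappa$, its last iterate satisfies
$$\|\nabla\Phi(x_K)\|^2\le\epsilon,\qquad\Psi_Q(\theta_K)\ge\max_\Theta\Psi_Q-\kappa.$$

## 4 A Solvable Example

Let $\Theta=(-1,1)$, $\eta=1/2$, $Q=1$ and $A=\operatorname{diag}(8,1)$. Take
$$G=\tfrac12\big[(1+\theta)y_1^2+(1-\theta)y_2^2\big]-x'^\top y,\qquad F=\tfrac12y^\top Ay-\xi^\top y,$$
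where $\xi$ is bounded and centered with covariance $A$. The two coordinates decouple, with $B=-I$ and $P_j=1-H_j/4$.

In coordinate $j$, the integral in Theorem 1 is $\Lambda X\Lambda$, where $X$ solves a Lyapunov equation. Its diagonal entries read $2\lambda P_jA_jX_{12}=P_j^2A_j$ and $\gamma X_{12}=\lambda H_jX_{22}$. Hence $Y_{yy}=\operatorname{diag}(\gamma P_j/(2H_j))$, and MRBO converges locally to
$$d\theta=-\frac\theta2\,dt+\frac{\gamma}{8\sqrt{c_1S}}\left[\frac{8(3-\theta)^3}{1+\theta}+\frac{(3+\theta)^3}{1-\theta}\right]^{1/2}d\mathcal W_t.$$
The drift points toward the D-optimal solution $\theta=0$, and the batch size acts as an inverse temperature.

For comparison, consider SGD on $F(y^*(x);\xi)$. Its noise covariance equals $\nabla^2\Phi$ at every solution. By [11, Section 5], its small-step limit is the deterministic descent flow of
$$\operatorname{tr}\nabla^2\Phi=8(1+\theta)^{-2}+(1-\theta)^{-2},$$
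which converges to $\theta=1/3$.

## 5 Conclusion

On a flat set of optimal hyperparameters, the scalings that make MRBO and VRBO fast also balance a drift against a diffusion. The Neumann depth shapes the drift, the batch sizes set the temperature, and the form of the estimator can change the time scale.

The results are local and asymptotic. They do not cover curved solution sets, which the sigmoid and exponential parametrizations in the experiments of [1] generally produce. They also do not cover MRBO with a sampled Jacobian.

---

# Supplementary Materials

Constants may depend on the problem, the fixed algorithm parameters, $\mathcal K$, $T$, $C_0$ and the moment order $q$, but not on $\delta$. Let $\mathcal F_k$ be generated by the samples used through $w_k$. Then $z_{k+1}$ and the event $\{k<\tau\}$ are $\mathcal F_k$-measurable.

We use the following inequality [18]. If $q\ge2$ and the random vectors $X,Z$ satisfy $\mathbb E[Z\mid X]=0$, then
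$$\|X+Z\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Z\|_{L^q}^2.\tag{7}$$

## A Proofs of Supporting Lemmas and Propositions 1 and 2

On $\mathcal M$, both $\nabla f$ and $\partial_i\nabla_yg$ vanish. Taylor expansion therefore gives
$$h^\perp=Lr+O(|r|^2),\qquad \partial_zh^\perp=(0,L)+O(|r|),\qquad h^\parallel=-\mathcal Q_\theta(r)+O(|r|^3).\tag{8}$$
For small $r_k$, it follows that
$$|r_k|\le C(|w_k^\perp|+|e_k|),\qquad|w_k^\parallel-e_k^\parallel|\le C|r_k|^2.\tag{9}$$

Write $\nu=\widehat h-h$ for the noise. By (2),
$$e_{k+1}=(I-\mathsf a_{k+1})e_k+\Delta_{k+1},\tag{10}$$
where
$$\Delta_{k+1}=\mathsf a_{k+1}\nu_{k+1}(z_{k+1})+(I-\mathsf a_{k+1})\big(\nu_{k+1}(z_{k+1})-\nu_{k+1}(z_k)\big)$$
is a martingale difference.

**Lemma 1.** For either estimator of size $S$, at each point near $\mathcal K\times\{0\}$, the noise and its first two derivatives have $L^q$ norm at most $CS^{-1/2}$. Let $\iota=0$ in (M) and (V1), and $\iota=S^{-1/2}$ in (V2). At $(\theta,0)$, with $\Xi=\partial_r\nu^\parallel=\partial_r\widehat h^\parallel$,
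$$\|\nu^\parallel\|_{L^q}+\|\partial_\theta\nu^\parallel\|_{L^q}\le C\iota S^{-1/2},$$
$$S\,\mathbb E[\nu^\perp\nu^{\perp\top}]=\bar\Gamma+O(\iota),\qquad S\,\mathbb E[\Xi Y\Xi^\top]=\mathcal C[Y]+O(\iota|Y|).$$

*Proof.* By (7), a mean of $S$ bounded independent samples is within $CS^{-1/2}$ of its expectation in $L^q$. The averaged estimator is such a mean, and the product estimator is a polynomial in such means. The same holds for their derivatives. This proves the first claim.

Let hats denote batch means. For the product estimator,
$$\widehat h_i^\parallel=-(\partial_i\nabla_y\widehat G)^\top\widehat P\,\nabla\widehat F.$$
On $\mathcal M$, the first factor is $\widehat J_i$. It vanishes identically when the Jacobian is exact. In general, $\widehat J_i$, its $\theta$-derivatives and $\nabla\widehat F(0)$ are centered batch means. This gives the bounds on $\nu^\parallel$ and $\partial_\theta\nu^\parallel$.

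On $\mathcal M$ we have $\nu^\perp=(-\widehat B\widehat P\nabla\widehat F,\nabla_y\widehat G)$. Since $\nabla\widehat F(0)$ is centered and independent of the inner samples, the two blocks are uncorrelated and have the stated covariances.

With an exact Jacobian, $(\Xi r)_i=-(R_ir)^\top\widehat P\nabla\widehat F$. In (V2),
$$(\Xi r)_i=-(R_ir)^\top P\nabla\widehat F-\widehat J_i^\top PAy+O(|r|/S)\quad\text{in }L^q,$$
and the two leading terms are independent and centered. This gives (4). Case (V1) follows by averaging independent estimators of size one. ∎

We record the consequences for one step. Suppose $\theta_k\in\mathcal K$ and $\chi_k$ is small, and let $\lesssim$ denote a bound on the conditional $L^q$ norm given $\mathcal F_k$. In both scalings, $s/\sqrt S\asymp\sqrt{s\delta}$. If $k+1$ is not a reset, integrating $\partial_z\nu_{k+1}$ along the step gives
$$\Delta_{k+1}\lesssim\sqrt{s\delta}\,|w_k|+|\mathsf a_{k+1}|,\tag{11}$$
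$$\Delta_{k+1}^\parallel+\Xi_{k+1}\Lambda_kw_k^\perp\lesssim\sqrt{s\delta}\,\big[(\chi_k+\sqrt\delta)|w_k|+\delta\chi_k\big].\tag{12}$$
Here $|\mathsf a_{k+1}|\asymp\delta^2$ for MRBO, and $\mathsf a_{k+1}=0$ for VRBO. If $k+1$ is a reset, then
$$e_{k+1}\lesssim\delta,\qquad e_{k+1}^\parallel\lesssim\delta(\chi_k+\delta).\tag{13}$$
Likewise, VRBO starts with $e_0=O_*(\delta)$ and $e_0^\parallel=O_*(\delta^2)$. At every step, (8) gives
$$w_{k+1}^\perp=(I-L(\theta_k)\Lambda_k)w_k^\perp+e_{k+1}^\perp-e_k^\perp+O(s\chi_k|w_k|),\tag{14}$$
with an $\mathcal F_k$-measurable remainder.

**Lemma 2.** Let $\|\cdot\|$ be the $L^q$ norm restricted to an $\mathcal F_k$-event on which $\theta_k\in\mathcal K$ and $\chi_k$ is below a small constant. Suppose $k+1$ is not a reset, and let $\underline a_k=\min(a_k,a_k')$. Then
$$\|w_{k+1}^\perp\|_\circ^2\le(1-cs)\|w_k^\perp\|_\circ^2+Cs\big(\|\chi_kw_k\|^2+\delta\|w_k\|^2+\delta^2\|e_k\|^2+\delta^3\big),\tag{15}$$
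$$\|e_{k+1}^\parallel\|^2\le(1-\underline a_{k+1})\|e_k^\parallel\|^2+Cs\delta\big(\|w_k^\perp\|^2+\|\chi_kw_k\|^2+\delta\|w_k\|^2+\delta^2\|\chi_k\|^2\big),\tag{16}$$
$$\|e_{k+1}\|^2\le(1-\underline a_{k+1})\|e_k\|^2+Cs\delta\big(\|w_k\|^2+\delta^2\big).\tag{17}$$
Here $\|w_k^\perp\|_\circ=\|V_k(\theta_k)^{1/2}w_k^\perp\|$, for matrices with $cI\preceq V_k\preceq CI$.

*Proof.* Inequalities (16) and (17) follow from (7) and (10)–(12).

For MRBO, let $V_k=V$ solve $(L\Lambda)^\top V+VL\Lambda=I$. For VRBO, let $V_k$ be the periodic solution of
$$V_k=I+(I-L\Lambda_k)^\top V_{k+1}(I-L\Lambda_k).$$
By Assumption 3, these solutions exist, are positive definite and are Lipschitz in $\theta$ near $\mathcal K$. At fixed $\theta$, the matrix $I-L\Lambda_k$ contracts the corresponding norms by a factor $1-cs$. Changing $\theta_k$ to $\theta_{k+1}$ in the norm costs $O(s\chi_k|w_k|)$.

Now substitute $e_{k+1}-e_k=-\mathsf a_{k+1}e_k+\Delta_{k+1}$ in (14), and multiply by the $\mathcal F_k$-measurable matrix $V_{k+1}(\theta_{k+1})^{1/2}$. Apply (7) and (11) to the martingale term, and Young's inequality to the other terms. This gives (15). ∎

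**Proof of Proposition 1.** In both scalings, geometric summation gives
$$\sum_{j\le k}\omega_j^2\prod_{i=j+1}^k(1-\underline a_i)\le C/s,\qquad\sum_{k\le K}\omega_k^2\le CK\delta.\tag{18}$$

Suppose that $\|e_k1_{k<\tau}\|_{L^q}\le C\rho$ for all $k\le K$, where $\delta\le\rho\le\delta^{3/4}$. By the definition of $\tau$, this is true for $\rho=\delta^{3/4}$. Before $\tau$, we have $\chi_k^2\le\delta$ and $|w_k|\le|w_k^\perp|+|e_k|+C\delta^{3/2}$. On the event $\{k<\tau\}$, inequality (15) therefore becomes
$$\|w_{k+1}^\perp\|_\circ^2\le(1-cs/2)\|w_k^\perp\|_\circ^2+Cs\delta\rho^2.$$
At a reset, (13) and (14) give $\|w_{k+1}^\perp\|\le C(\|w_k^\perp\|+\rho)$. The epoch length tends to infinity, so induction over epochs gives
$$w_k^\perp=O_*(\rho\omega_k).\tag{19}$$

The forcing term in (16) is now at most $Cs\delta\rho^2\omega_k^2$. By (18), (13) and the initial conditions, $e_k^\parallel=O_*(\rho\sqrt\delta)$. Then (9) gives $w_k=O_*(\rho\omega_k)$. Finally, (17) and (18) give $e_k=O_*(\delta+\rho\sqrt\delta)=O_*(\delta)$.

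We may thus repeat the argument with $\rho=\delta$. Together with (9), this proves the moment bounds. Note that (9) applies at time $\tau$ too, since $|r_\tau|\le C\delta^{3/4}$. By Markov's inequality, the probability that $\chi_k>\delta^{3/4}$ for some $k\le K\wedge\tau$ is at most $C_qK\delta^{q/4}$. This tends to zero for $q>12$. ∎

We will repeatedly use the same union bound: the maximum of polynomially many variables of order $O_*(\delta^a)$, with $a>0$, tends to zero in probability.

**Proof of Proposition 2.** For VRBO, let $\Omega_k$ be the sum of the $\gamma_j$ from $j=k$ to the end of the epoch. For MRBO, solve the recursion backward from $\Omega_K=\gamma/(c_1s_K)$. The difference $u_k=\Omega_k-\gamma/(c_1s_k)$ then satisfies
$$u_k=(1-c_1s_k^2)\big(u_{k+1}+O(s_k^2)\big),$$
because $s_{k+1}^{-1}-s_k^{-1}=O(s_k^2)$. Hence, for MRBO,
$$\Omega_k=\gamma/(c_1s_k)+O(1).\tag{20}$$

Equations (2) and (10) give the exact identity
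$$\big(\theta_{k+1}-\Omega_{k+1}e_{k+1}^\parallel\big)-\big(\theta_k-\Omega_ke_k^\parallel\big)=-\gamma_kh^\parallel(z_k)-\Omega_{k+1}\Delta_{k+1}^\parallel.\tag{21}$$
The boundary terms $\Omega_ke_k^\parallel$ are $O_*(\sqrt\delta)$.

By (8) and Proposition 1, $r_k=-L^{-1}e_k^\perp+O_*(\delta\omega_k)$. Hence
$$-h^\parallel(z_k)=\mathcal Q_{\theta_k}(L^{-1}e_k^\perp)+O_*(\delta^2\omega_k).$$
By (18) and the Cauchy–Schwarz inequality, these errors contribute $O_*(s\delta^2K\sqrt\delta)=O_*(\sqrt\delta)$ in total.

The difference between $-\Omega_{k+1}\Delta_{k+1}^\parallel$ and $M_{k+1}-M_k$ is a martingale difference. By (12), it is $O_*(\sqrt s\,\delta\omega_k)$ at ordinary steps. By (13), it is $O_*(\delta)$ at each of the $O(1/\delta)$ resets. The total variance is $O(\delta)$, so Doob's inequality makes these terms negligible.

Finally, $M_{k+1}-M_k=O_*(\sqrt{s\delta}\,\omega_k)$. By (18), its fourth moments sum to $O(s\delta)$. ∎

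**Lemma 3.** If a random vector $u=(u_1,u_2)$ has second moment $\operatorname{diag}(B\Gamma B^\top,Z)$ for some $Z$, then $\mathbb E\mathcal Q_\theta(L^{-1}u)=b(\theta)$.

*Proof.* Write $L^{-1}u=(x',y)$. Then $PAy=-B^{-1}u_1$ and $B^\top x'=u_2-Hy$, so
$$\mathcal Q_\theta(L^{-1}u)_i=y^\top(\partial_iH-HB^{-1}\partial_iB)PAy+u_2^\top B^{-1}(\partial_iB)PAy.$$
The last term has mean zero. Since $PAy$ has second moment $\Gamma$, the first has mean (3). ∎

**Reduction to two averages.** Put $\Delta t_k=t_{k+1}-t_k$. We write $\simeq$ between two sums if their partial sums differ by $o(1)$ in probability, uniformly up to $K\wedge\tau$. Theorems 1 and 2 follow once we show
$$\sum\gamma_k\mathcal Q_{\theta_k}(L^{-1}e_k^\perp)\simeq\sum b(\theta_k)\Delta t_k,\qquad\langle M\rangle\simeq\sum D(\theta_k)\Delta t_k,\tag{22}$$
where $\langle M\rangle$ is the predictable quadratic variation.

To see this, we use the following case of [19, Theorem 7.4.1]. Let $b$ and $D^{1/2}$ be bounded and Lipschitz, let $\max_k\Delta t_k\to0$, and let $\theta_0\to\theta_*$. Suppose that, uniformly in probability,
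$$\theta_l=\theta_0+\sum_{k<l}b(\theta_k)\Delta t_k+M_l+o(1),\qquad\langle M\rangle_l=\sum_{k<l}D(\theta_k)\Delta t_k+o(1),$$
where $M$ is a martingale with $\sum\mathbb E|M_{k+1}-M_k|^4\to0$. Then the interpolated process converges in law to (5).

Our coefficients $b$ and $D$ are $C^2$ by Assumption 2. Multiply them by a smooth cutoff that equals one near $\mathcal K$. Then $D^{1/2}$ is Lipschitz, as the square root of a positive semidefinite function with bounded second derivatives [20, Theorem 5.2.3]. After time $\tau$, continue $\theta_k$ by the Gaussian Euler scheme for these coefficients. By Proposition 2 and (22), the continued process meets the hypotheses above.

Given $\varphi$ as in Definition 1, choose $\mathcal K$ to contain its compact set. By Proposition 1, with probability tending to one, $\varphi$ takes the same value on the original and continued paths. This proves local convergence.

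## B Proofs for MRBO

### B.1 Proof of Theorem 1

Here $s_k\asymp\delta$ and $K\asymp\delta^{-3}$. Let $\mathsf c=\operatorname{diag}(c_1I_n,c_2I_n)$. By Lemma 1 and Proposition 1,
$$\Delta_{k+1}^\perp=s_k^2\,\mathsf c\,\nu_{k+1}^\perp(\theta_k,0)+O_*(\delta^2\omega_k).$$
By (10) and (14), both $X_k=e_k^\perp$ and $X_k=w_k^\perp$ satisfy a recursion
$$X_{k+1}=(I-s_k^jW)X_k+\Delta_{k+1}^\perp+p_k,$$
with $p_k$ measurable with respect to $\mathcal F_k$:

- For $e^\perp$, we have $j=2$, $W=\mathsf c$ and $p_k=0$.
- For $w^\perp$, we have $j=1$, $W=L(\theta_k)\Lambda$ and $p_k=O_*(\delta^3)$.

Let $Z(\theta)$ be a symmetric Lipschitz matrix function. Put
$$V=\int_0^\infty e^{-tW^\top}Ze^{-tW}dt,\qquad \mathcal E_k=s_k^{-1}X_k^\top V(\theta_k)X_k.$$
Then $W^\top V+VW=Z$ and $\mathcal E_k=O_*(\delta)$. We claim that
$$\mathcal E_{k+1}-\mathcal E_k=-s_k^{j-1}X_k^\top ZX_k+\frac{s_k^3}S\operatorname{tr}(V\mathsf c\bar\Gamma\mathsf c)+\mu_{k+1}+O_*(\delta^3\omega_k),\tag{23}$$
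where $\mu_{k+1}=O_*(\delta^2)$ is a martingale difference. The terms of the expansion are as follows.

- The coefficient $s_k^{-1}V(\theta_k)$ changes by $O_*(\delta^{3/2})$, because $w_k^\parallel=O_*(\delta^{3/2})$. This contributes $O_*(\delta^{7/2})$.
- The term quadratic in $s_k^jWX_k$, and all terms containing $p_k$, are $O_*(\delta^3\omega_k)$.
- The cross term between $(I-s_k^jW)X_k$ and $\Delta_{k+1}^\perp$ is a martingale difference of order $O_*(\delta^2)$.
- By Lemma 1, the term quadratic in $\Delta_{k+1}^\perp$ equals the displayed trace, plus a martingale difference of order $O_*(\delta^3)$, plus $O_*(\delta^3\omega_k)$.

Sum (23) over $k$. The martingale has total variance $O(\delta)$, and by (18) the remainders sum to $O_*(\sqrt\delta)$. Therefore
$$\sum s_k^{j-1}X_k^\top ZX_k\simeq\sum\frac{s_k^3}S\operatorname{tr}\Big(Z\int_0^\infty e^{-tW}\mathsf c\bar\Gamma\mathsf c\,e^{-tW^\top}dt\Big).\tag{24}$$

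For $X=e^\perp$, the integral is $\mathsf c\bar\Gamma/2$. Apply (24) to each coordinate of $\mathcal Q_\theta(L^{-1}\cdot)$ and use Lemma 3. This gives
$$\sum\gamma s_k\mathcal Q_{\theta_k}(L^{-1}e_k^\perp)\simeq\sum\frac{\gamma c_1s_k^3}{2S}\,b(\theta_k),$$
which is the first part of (22).

For $X=w^\perp$, the integral is $c_1^2\Lambda^{-1}Y\Lambda^{-1}$. Also $\sum|w_k^\perp|^2=O_*(1)$. By Lemma 1, (20) and (24),
$$\langle M\rangle\simeq\frac{\gamma^2}{c_1^2S}\sum\mathcal C[\Lambda w_k^\perp w_k^{\perp\top}\Lambda]\simeq\frac{\gamma^2}{S^2}\sum s_k^3\,\mathcal C[Y]=\sum D(\theta_k)\Delta t_k.$$
This is the second part of (22). ∎

### B.2 Proof of Corollary 1

**The estimator vanishes on a convergent run.** Suppose $z_k$ converges to a point of $\mathcal M$. For large $k$, (2) and Assumption 2 give
$$|w_{k+1}-w_k|\le Cs_k|w_k|+Cs_k^2.$$
Suppose $|w_k|\ge\kappa>0$ at arbitrarily late times. Then $|w_j-w_k|\le|w_k|/2$ for as long as $\sum_{i=k}^js_i$ stays below a small constant. During those steps $z$ moves by at least $c\kappa$, which contradicts convergence. Hence $\chi_k\to0$.

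Fix a compact set $\mathcal K\subset\Theta$, a small constant $\bar\chi$ and a large $k_1$ with $s_{k_1}\le\bar\chi^2$. In this proof, let $\tau$ be the first $k\ge k_1$ with $\theta_k\notin\mathcal K$ or $\chi_k>\bar\chi$. By a countable union, it suffices to work on $\{\tau=\infty\}$.

**The state enters the range of Theorem 1.** Lemma 2 applies on $\{k<\tau\}$ with $s=\delta=s_k$. We use the following elementary fact. If nonnegative sequences satisfy $u_{k+1}\le(1-cs_k^j)u_k+s_k^jv_k$ with $j\in\{1,2\}$, then for fixed $a$ and large $k_1$,
$$\max_{k_1\le k\le l}\frac{u_k}{s_k^a}\le\frac{u_{k_1}}{s_{k_1}^a}+\frac4c\max_{k_1\le k\le l}\frac{v_k}{s_k^a}.\tag{25}$$
This follows by induction, since $s_k/s_{k+1}=1+O(s_k^3)$.

Take $q=4$. Let $\mathsf W$, $\mathsf U$ and $\mathsf E$ be the maxima over $k_1\le k\le l$ of $s_k^{-2}\|w_k^\perp\|^2$, $s_k^{-2}\|e_k^\parallel\|^2$ and $s_k^{-2}\|e_k\|^2$, with norms restricted to $\{k<\tau\}$. By (9),
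$$|w_k|\le C\big(|w_k^\perp|+|e_k^\parallel|+\bar\chi|e_k|\big).$$
Put $\mathsf Z=\mathsf W+\mathsf U+\mathsf E$. Then (15)–(17) and (25) give
$$\mathsf W\le C'+C\bar\chi^2\mathsf Z,\qquad\mathsf U\le C'+C\mathsf W+C\bar\chi^2\mathsf Z,\qquad\mathsf E\le C'+C(\mathsf W+\mathsf U)+C\bar\chi^2\mathsf Z.$$
Here $C$ does not depend on $\bar\chi$, $k_1$ or $l$, and $C'$ does not depend on $l$. For small $\bar\chi$, these inequalities bound $\mathsf Z$ uniformly in $l$. Thus $\chi_k$ and $e_k$ are $O(s_k)$ in $L^4$.

Now apply (15) and then (16) with $q=2$, using (25) with $a=3$. This shows that $w_k^\perp$ and $e_k^\parallel$ are $O(s_k^{3/2})$ in $L^2$. By Fatou's lemma, almost surely on $\{\tau=\infty\}$,
$$\liminf_{k\to\infty}\left(\frac{|r_k|+|e_k|}{s_k}+\frac{|e_k^\parallel|}{s_k^{3/2}}\right)<\infty.\tag{26}$$

**The diffusion vanishes at a limit.** The variables $o_k=\min(1,\sup_{i,j\ge k}|\theta_i-\theta_j|)$ decrease to a limit $o_\infty$. By Lévy's theorem with dominated convergence, $\mathbb E[o_k\mid\mathcal F_k]\to o_\infty$ almost surely. So on almost every run that converges to some $(\theta_*,0)$, the conditional law of the future path converges to the constant path $\theta_*$.

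Given $\mathcal F_k$, the future is a run of MRBO with offset $k_0+k$. Along a subsequence supplied by (26), Theorem 1 shows that it converges locally to (5). That diffusion must then be constant, so $D(\theta_*)=0$.

It remains to show that $D=0$ forces every $R_i=0$. We have $\Gamma\succeq P\Sigma_fP\succ0$. Suppose $u^\top\Lambda^{-1}Y\Lambda^{-1}u=0$ for some $u=(u_1,u_2)$. Then the first block of $e^{-t\Lambda L^\top}u$ vanishes for all $t$. Its value and derivative at zero give $u_1=0$ and $Bu_2=0$. Hence $Y\succ0$, and
$$D_{ii}=2\gamma\vartheta\operatorname{tr}(R_i^\top\Gamma R_iY)>0\quad\text{whenever }R_i\ne0.$$
In the affine case each $\partial_iH$ is constant, which gives the last statement. ∎

## C Proofs for VRBO

Let $k_i=i(m+2)N$ be the start of epoch $i$, and write $\theta^i=\theta_{k_i}$. The sum of $\omega_k^2$ over one epoch is bounded.

### C.1 Proof of Theorem 2

There are $O(1/\delta)$ epochs, and each has clock length $\gamma N/S_1$. Let $\phi_i=\nu_{k_i}^\perp(\theta^i,0)=O_*(\delta)$. By Lemma 1, given $\mathcal F_{k_i-1}$, this vector has mean zero and covariance $(\bar\Gamma(\theta^i)+O(\delta))/S_1$.

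For $k$ in epoch $i$, Proposition 1, (7) and (11) give
$$e_k^\perp=\phi_i+O_*(\delta^{3/2}),\qquad\theta_k=\theta^i+O_*(\sqrt\delta).\tag{27}$$
The first epoch, and any incomplete epoch, contribute $O_*(\delta)$ to each sum in (22). We may therefore ignore them.

**Drift.** By (27), epoch $i$ contributes
$$\gamma N\,\mathcal Q_{\theta^i}(L(\theta^i)^{-1}\phi_i)+O_*(\delta^{3/2}).$$
By Lemma 3, the first term has conditional mean $(\gamma N/S_1)(b(\theta^i)+O(\delta))$. Its centered part is a martingale difference of order $O_*(\delta)$. Over all epochs, these differences have total variance $O(\delta)$, and the remainders sum to $O_*(\sqrt\delta)$. This proves the first part of (22).

**Quadratic variation.** At the end of an epoch, $w_k=O_*(\delta^{3/2})$. By (14) and (27),
$$w_{k_i}^\perp=\psi_i+O_*(\delta^{3/2}),\qquad\psi_i=\phi_i-\phi_{i-1}.$$
Within the epoch, replace $L(\theta_k)$ by $L(\theta^i)$ in (14). By (11), (27) and Proposition 1, all forcing terms are $O_*(\delta^{3/2}\omega_k)$. The frozen recursion is exponentially stable. For $c_*$ smaller than its decay rate, we obtain
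$$w_{k_i+j}^\perp=U_j(\theta^i)\psi_i+O_*(\delta^{3/2}\omega_{k_i+j}).$$

Also $\Omega_{k_i+j+1}=\gamma N+O(j+1)$. By Lemma 1, the increase of $\langle M\rangle$ during epoch $i$ is therefore
$$\frac{\gamma^2N^2}S\,\mathcal C\Big[\sum_{j\ge0}\Lambda_jU_j\psi_i\psi_i^\top U_j^\top\Lambda_j\Big]+O_*(\delta^{3/2}),$$
with coefficients evaluated at $\theta^i$.

Expand $\psi_i\psi_i^\top$. The cross terms give martingale differences of order $O_*(\delta)$. In the term $\phi_{i-1}\phi_{i-1}^\top$, evaluate the coefficients at $\theta^{i-1}$ instead, at a cost of $O_*(\delta^{3/2})$. Each of the two square terms can then be replaced by its conditional mean, as in the drift calculation. Hence
$$\langle M\rangle\simeq\sum_i\frac{2\gamma^2N^2}{SS_1}\,\mathcal C[Y](\theta^i)=\sum_i\frac{\gamma N}{S_1}\cdot2\gamma\frac NS\,\mathcal C[Y](\theta^i).$$
Since $N/S\to\vartheta$, this proves the second part of (22). ∎

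### C.2 Proof of Theorem 3

Estimates (11), (14), (15), (17) and the first bound in (13) use only the first claim of Lemma 1. They remain valid here, and so does the derivation of (19).

With $\rho=\delta^{3/4}$ in (19), inequality (17) gives, within an epoch,
$$\|e_{k+1}\|^2\le(1+C\delta)\|e_k\|^2+C\delta\big(\delta^{3/2}\omega_k^2+\delta^2\big).$$
An epoch has $O(1/\delta)$ steps and starts with $e=O_*(\delta)$. Gronwall's inequality therefore gives $e_k=O_*(\delta)$. Applying (19) again, with $\rho=\delta$, gives $\chi_k=O_*(\delta)$. Hence the probability of stopping inside $\mathcal K$ during the first $E$ epochs tends to zero.

Put $\Delta_0=e_0$ and
$$\mathsf M_i=\sum_{k_i\le k<k_{i+1}}\Omega_k\Delta_k^\parallel1_{k\le\tau}.$$
By (7) and (11), $\|\mathsf M_i\|_{L^4}\le C$, with $C$ independent of $i$ and $E$.

Let $E'\le E$ be maximal with $k_{E'}\le\tau$. Before $\tau$, we have $|h^\parallel|\le C\delta^{3/2}$. Thus (21) gives
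$$\sum_{i<E'}\mathsf M_i=\theta_0-\theta_{k_{E'}}+O(E\sqrt\delta).$$
For large $N$, this is bounded by a constant independent of $E$. At most one further $\mathsf M_i$ with $i<E$ is nonzero. Therefore
$$\mathbb E\Big|\sum_{i<E}\mathsf M_i\Big|^2\le C+2\,\mathbb E\max_{i<E}|\mathsf M_i|^2\le C\sqrt E.$$

For the averaged estimator, at $(\theta,0)$,
$$S_1\,\mathbb E|\nu^\parallel|^2=\sum_{a=1}^d\mathbb E\big[J_a^\top\widehat P\Sigma_f\widehat P^\top J_a\big]>0,$$
where $\widehat P$ has batch size one and is independent of $J_a$. By continuity, the left side is bounded below near $\mathcal K\times\{0\}$. So each reset with $k_i\le\tau$ contributes conditional variance at least $c\gamma^2N^2/S_1\ge c'$. By orthogonality of martingale differences,
$$c'E\,\mathbb P(\tau\ge k_{E-1})\le C\sqrt E.$$
This proves the theorem. ∎

## D Stability and the Drift

**Lemma 4.** Suppose the eigenvalues of $BPAH^{-1}B^\top$ have positive real parts on a compact subset of $\Theta$. For VRBO, suppose also that $\beta H\prec I$ there. Then the condition in Assumption 3 holds on that set for all small $\gamma$. The eigenvalue hypothesis holds for all large $Q$, and for every $Q$ if $A$ commutes with $H$.

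*Proof.* After conjugation by $L$, the relevant matrices are $\Lambda L$ for MRBO and $I-(I-\Lambda_1L)^{m+1}(I-\Lambda_0L)$ for VRBO. Both have first block row $(0,-\gamma BPA)$ and second block row $(ZB^\top,ZH)+O(\gamma)$. Here $Z=\lambda I$ for MRBO, and $Z=\beta\sum_{t=0}^m(I-\beta H)^t$ for VRBO.

At $\gamma=0$, the nonzero eigenvalues are those of $ZH$. They are positive, and less than one for VRBO. The zero eigenvalue is semisimple, with eigenspace $\{(x',-H^{-1}B^\top x')\}$. This invariant subspace moves by $O(\gamma)$. By the first block row, the matrix acts on it as
$$\gamma\big(BPAH^{-1}B^\top+O(\gamma)\big).$$
The first claim follows by compactness.

The matrix $BPAH^{-1}B^\top$ is positive definite when $A$ commutes with $H$. As $Q\to\infty$, it converges uniformly to the positive definite matrix $BH^{-1}AH^{-1}B^\top$. ∎

### D.1 Proof of Proposition 3

Under (6), equation (3) becomes
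$$b_i=\sigma^2\operatorname{tr}\big[(\partial_iH-HB^{-1}\partial_iB)P\big].$$

(a) Here $B$ is constant and $H$ is affine in $\theta$. Direct differentiation gives $\partial_i\Psi_Q=\operatorname{tr}(P\partial_iH)$. Concavity follows because $X\mapsto\operatorname{tr}X^j$ is convex on positive semidefinite matrices. The limit is the power series of the logarithm.

(b) Let $n=d+1$. Take $F=\frac12|y-\xi|^2$ with independent random signs $\xi_j$, so that $A=\Sigma_f=I$. Take
$$G=\frac12\sum_{j=1}^nH_j(\theta)\big(y_j-e^{-\ell_j(\theta)}x_j'\big)^2.$$
Then $B=-\operatorname{diag}(H_je^{-\ell_j})$, and
$$b=\sum_j\pi_j\nabla\ell_j,\qquad\pi_j=1-(1-\eta H_j)^{Q+1}.$$
Choose $\kappa>4\sup_\Theta|v|$. For $j\le d$, set $\ell_j=\kappa\theta_j$ and $\pi_j=\frac12+v_j/\kappa$. Set $\ell_n=-\kappa\sum_j\theta_j$ and $\pi_n=\frac12$. These choices determine smooth functions $H_j$ with $0<\eta H_j<1$, and they give $b=v$. Since $A=I$, Lemma 4 gives Assumption 3. ∎

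### D.2 Proof of Corollary 2

The flow $\dot\theta=\sigma^2\nabla\Psi_Q(\theta)$ from $\theta_*$ stays in the compact superlevel set. That set contains a maximizer $\theta^\circ$. By concavity, the suboptimality of the flow at time $T$ is at most $|\theta_*-\theta^\circ|^2/(2\sigma^2T)$. Choose $T$ so that this is below $\kappa/2$.

As $\vartheta\to0$, Doob's and Gronwall's inequalities show that (5) converges in probability to this flow, uniformly on $[0,T]$. Fix a small $\vartheta$, and take $S_1=N^2$ and $S=\lceil N/\vartheta\rceil$. By Theorem 2 and Proposition 1, for large $N$ the following hold with probability at least $1-\kappa/2$: $\tau>K$, and $\Psi_Q(\theta_K)\ge\max_\Theta\Psi_Q-\kappa$.

Near the solution set, $\|\nabla\Phi(x)\|\le C|x'|$. By Proposition 1 and Markov's inequality,
$$\mathbb P\big(\tau>K,\ \|\nabla\Phi(x_K)\|^2>\epsilon\big)\le\frac{C}{N^2\epsilon}.$$
This is at most $\kappa/2$ for $N=\lceil C'\epsilon^{-1/2}\rceil$. The run has $O(N^2)$ steps of batch size $O(N)$, and $O(N)$ resets of batch size $N^2$. It therefore uses $O(N^3)=O(\epsilon^{-1.5})$ samples. ∎
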